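# THREE SUITABLY PLACED OPTODES AND A FREQUENCY SWEEP DETERMINE AN ANALYTIC ANOMALY IN DIFFUSE OPTICAL TOMOGRAPHY OF A SLAB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in diffuse optical tomography of an infinite slab, sweeping the modulation frequency can replace sampling the boundary. We use the nonlinear diffusion model with exact data. The medium equals a known constant background outside a known bounded region, and the sources and detectors are boundary points at suitable lateral distances from that region. We prove that one source and two detectors determine an anomaly with connected real-analytic boundary, together with real-analytic diffusion and absorption coefficients inside it. If the diffusion is constant, one source and one detector determine any finite sum of analytic absorbing anomalies, which may be nested or overlap. The number of optodes needed for these level set images is therefore independent of the polynomial degree. If the boundary also carries a known, generic, suitably placed patch of altered reflectivity, analyticity is unnecessary. One source and one detector then determine the full Dirichlet-to-Neumann map of any bounded measurable medium, and hence any $C^2$ diffusion and bounded absorption. The proofs rest on continuing the data around the cutoff frequencies of the slab.

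**Key words.** diffuse optical tomography, uniqueness, point measurements, parametric level sets, analytic continuation, Runge approximation

**AMS subject classifications.** 35R30, 35J25, 78A46, 92C55

## 1. Introduction

A reconstruction in diffuse optical tomography (DOT) starts from an equation
$$d=\mathcal F(f). \tag{1.1}$$
The image $f$ consists of the diffusion and absorption coefficients. The data $d$ contain one reading for each source, detector, and modulation frequency. De Sturler and Kilmer [5] describe $f$ by level sets of polynomials (see also [1]) and fit (1.1) with a trust region method. They treat the parameterized problem as well posed. They also point out that cost and physics limit the number of sources and detectors, collectively called optodes.

The number of parameters, however, grows like the cube of the polynomial degree. We ask whether a *fixed* set of optodes can identify images of every degree when only the list of frequencies is allowed to grow. A count of variables suggests that it cannot. A source–detector pair yields a function of one variable, while the image depends on three.

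For a slab, this count is misleading. Suppose that the medium equals a known constant background outside a known bounded region, that the data are exact, and that point optodes are placed as described in section 2.3. We prove the following.

1. One source and two detectors determine an anomaly with connected analytic boundary and analytic diffusion and absorption inside it (Theorem 5.6). For level set images of fixed degree in a fixed such region, finitely many frequencies suffice (Corollary 5.7).
2. With constant diffusion, one source and one detector determine any finite sum of analytic absorbing anomalies (Theorem 5.2).
3. With a known generic mask on one face, one source and one detector determine the full Dirichlet-to-Neumann map. Hence they determine any $C^2$ diffusion and bounded absorption (Theorem 5.9).

The classical uniqueness theorems use a continuum of sources and detectors. This is so for analytic coefficients [13], for smooth coefficients and bounded potentials [20, 18], for piecewise constant diffusion [9], and for slabs [16]. Unmodulated light alone does not separate smooth diffusion from absorption [3]. Single-measurement results such as [12] encode infinitely many spatial patterns in one input and observe on an open part of the boundary. In finite-dimensional models, $2N+1$ random readings identify $N$ parameters [19, 2], provided that the complete family of readings does. Whether frequencies alone form such a family is the question answered here.

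With a fixed source and receiver, Ikehata's enclosure method [10] recovers a spheroid touching an obstacle and information at the points of contact. Finitely many point sensors identify finitely many radial heat sources [11]. Our first two results use enclosure asymptotics in the spirit of [10] and boundary determination in the spirit of [13]. The difference is that we first turn one physical pair into a continuum of virtual pairs.

Several other ingredients have precedents. Reflecting walls are exploited in one-channel time reversal [6] and in inverse spectral theory for rectangles [7]. A mask in front of a single sensor is used experimentally in [14]. The continuation of waveguide resolvents across thresholds is classical [17], as is Runge approximation by duality [15]. Our contribution is to combine the last two into an exact reduction that is valid for the nonlinear problem.

Section 2 specifies the model, and section 3 recalls the modal structure of the slab. Section 4 constructs the virtual sources and detectors. Section 5 contains the uniqueness theorems, and section 6 discusses their limits.

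## 2. DOT model

### 2.1. Nonlinear forward model

We use the diffusion model of [5, section 2.3], with the sides of the box removed. Let $\Omega=\mathbb R^2\times(0,L)$, and write $\xi=(\xi',\xi_3)$, where $\xi_3$ is the depth. We identify the top face $\Gamma=\{\xi_3=0\}$ with $\mathbb R^2$. The region of interest is
$$Z=B\times[d_1,d_2],\qquad 0<d_1<d_2<L,$$
where $B$ is a closed disc.

The diffusion $D$ and absorption $\mu\ge0$ are bounded and measurable, with $\inf D>0$. Outside $Z$ they equal known constants $D_0,\mu_0$. For modulation frequency $\omega$ and known speed of light $c_0$, put
$$\sigma=D/D_0,\qquad V=(\mu-\mu_0)/D_0,\qquad \lambda=(\mu_0+i\omega/c_0)/D_0 .$$
We call $(\sigma,V)$ a *medium* and $(1,0)$ the *background*. A source at $x\in\Gamma$ produces the decaying solution of
$$\begin{aligned}
-\nabla\cdot(\sigma\nabla u)+(V+\lambda)u&=0&&\text{in }\Omega,\\
-\partial_3u+(h+W)u&=\delta_x&&\text{on }\Gamma,\\
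\partial_3u+hu&=0&&\text{on }\xi_3=L.
\end{aligned}\tag{2.1}$$
Here $h>0$ is a known constant. The *mask* $W$ is known, is continuous and greater than $-h$ on a closed disc $M\subset\Gamma$, and vanishes elsewhere. Only section 5.4 needs $W\neq0$.

A detector at $y\in\Gamma$ reads $G(x,y;\lambda)=u(y)$. Two media have the *same data at $(x,y)$* if their readings agree on a set of frequencies with a finite accumulation point. By holomorphy in $\lambda$, the readings then agree for all large real $\lambda$. Tildes refer to the second medium.

### 2.2. Image classes

An *analytic body* is an open set $A$, with $\overline A\subset\operatorname{int}Z$, that lies on one side of its boundary and whose boundary is a compact embedded real-analytic surface.

A medium is an *analytic anomaly* if two conditions hold. It equals the background outside an analytic body $A$ with connected boundary, and $\sigma|_A$ and $V|_A$ extend analytically to a neighborhood of $\overline A$.

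A medium is a *piecewise analytic absorber* if $\sigma=1$ and $V=\sum_jv_j\chi_{A_j}$ is a finite sum, with analytic bodies $A_j$ and with $v_j$ analytic near $\overline{A_j}$.

A bounded polynomial level set $\{q<0\}$ with closure in $\operatorname{int}Z$ is an analytic body if $\nabla q\ne0$ on $\{q=0\}$. The smoothed images of [5] have the form
$$\gamma+\tfrac{\alpha}{2}\bigl(1+\tanh(-\beta q)\bigr),\tag{2.2}$$
with separate parameters for $D$ and $\mu$. Used inside a ball in $\operatorname{int}Z$, for example, they give analytic anomalies whatever the degree or topology of the level sets.

### 2.3. Placement of the optodes

For points or discs $E,F\subset\Gamma$, let $\mathcal D(E,F)$ be the interval $\{|\xi-\eta|:\xi\in E,\ \eta\in F\}$. A pair $(x,y)$ is *admissible* if

- the intervals $\mathcal D(B,B)$, $\mathcal D(x,B)$, and $\mathcal D(y,B)$ are pairwise disjoint, and
- the line through $x$ and $y$ misses $B$.

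A triple $(x,y,y')$ is admissible if $(x,y)$ and $(x,y')$ are admissible, $y\ne y'$, and the line through $y$ and $y'$ misses $B$. For the unit disc, $x=(4,0)$, $y=(4,6)$, $y'=(8,3)$ is an example.

With a mask, we require instead that the following intervals be pairwise disjoint:
$$\mathcal D(B,B)\cup\mathcal D(M,M),\quad \mathcal D(M,B),\quad \mathcal D(x,M),\quad \mathcal D(y,M),\quad \mathcal D(x,B),\quad \mathcal D(y,B).\tag{2.3}$$
This holds for unit discs $B$ and $M$ centered at $(0,0)$ and $(5,0)$, with $x=(14,0)$ and $y=(22,0)$.

## 3. Background and motivation

Let $e_m$ be the normalized real eigenfunctions of $-d^2/d\xi_3^2$ on $(0,L)$ with the Robin coefficient $h$ at both ends. The eigenvalues satisfy $0<\nu_0<\nu_1<\cdots$ and $\sqrt{\nu_m}=\pi m/L+o(1)$. The $e_m$ are uniformly bounded, and $|e_m(0)|$ is bounded away from zero. With $\kappa_m=\sqrt{\lambda+\nu_m}$, the Green's function of the unmasked background is
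$$G_0(\xi,\eta;\lambda)=\frac1{2\pi}\sum_m e_m(\xi_3)e_m(\eta_3)K_0(\kappa_m|\xi'-\eta'|).\tag{3.1}$$

The modified Bessel functions satisfy
$$K_0(\sqrt\zeta\,r)=-\bigl(\log r+\tfrac12\log\zeta\bigr)I_0(\sqrt\zeta\,r)+\Psi(\zeta r^2),\tag{3.2}$$
with $\Psi$ entire. So, when $\lambda$ goes once clockwise around $-\nu_m$, the kernel $G_0$ gains the term $\frac i2E_m$, where
$$E_m(\xi,\eta;\lambda)=e_m(\xi_3)e_m(\eta_3)I_0(\kappa_m|\xi'-\eta'|).$$
The branch points are distinct, and we can wind around each one independently. A single function of $\lambda$ thus carries infinitely many further integer variables. This is what the count in section 1 overlooks.

To use this, we write (2.1) as an integral equation. Let $X=H^1(\operatorname{int}Z)\times L^2(M)$, omitting the second factor if there is no mask. A function on $\overline\Omega$ gives an element of $X$ by restriction. All pairings are bilinear. Define $Q:X\to X'$ by
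$$\langle u,Qv\rangle=\int_Z\bigl((\sigma-1)\nabla u\cdot\nabla v+Vuv\bigr)+\int_MWuv,$$
and regard $G_0$ as an operator from $X'$ to $X$.

Whenever (2.1) is coercive, in particular for large real $\lambda$, the operator $1+G_0Q$ has the inverse $1-GQ$. With $T=Q(1+G_0Q)^{-1}$, the resolvent identity gives
$$G(x,y)=G_0(x,y)-\langle G_0(x,\cdot),TG_0(y,\cdot)\rangle.\tag{3.3}$$
For two media and $a,b\in X$, we also have
$$\langle a,(T-\tilde T)b\rangle=\langle u,(Q-\tilde Q)\tilde u\rangle,\qquad u=(1+G_0Q)^{-1}a,\quad\tilde u=(1+G_0\tilde Q)^{-1}b.\tag{3.4}$$

## 4. Virtual sources and detectors

Throughout this section, $x$ and $y$ lie outside $B$, and outside $M$ if there is a mask. For fixed $\lambda$, let $\mathcal R$ be the space of finite complex linear combinations of the kernels $E_m$. For $R\in\mathcal R$, put $G_R=G_0+R$ and
$$F(R)=\langle G_R(x,\cdot),\,Q(1+G_RQ)^{-1}G_R(y,\cdot)\rangle,$$
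whenever the inverse exists. By (3.3), the data give $F(0)$.

**Lemma 4.1.** *Let two media have the same data at $(x,y)$. For all large real $\lambda$ outside a countable set, $F(R)=\tilde F(R)$ for every $R\in\mathcal R$ at which both sides are defined.*

*Proof.* Fix $N$. The part of (3.1) with $m\ge N$ is holomorphic on $\mathbb C\setminus(-\infty,-\nu_N]$. By (3.2), the operator $G_0$ and the vectors $G_0(x,\cdot)$ and $G_0(y,\cdot)$ continue to the universal cover of this domain with $-\nu_0,\dots,-\nu_{N-1}$ removed.

Fix a large real $\lambda_1$. The difference $G_0(\lambda)-G_0(\lambda_1):X'\to X$ is compact on every sheet. For the modes $m\ge N$, this follows from the resolvent identity and Rellich's theorem. For each remaining mode, the leading term $\log r$ in (3.2) cancels. By the analytic Fredholm theorem, $F(0)$ and $\tilde F(0)$ continue meromorphically to the cover, and they remain equal there.

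Follow a loop that winds $n_m$ times clockwise around $-\nu_m$. We obtain
$$F\bigl(\tfrac i2R_n\bigr)=\tilde F\bigl(\tfrac i2R_n\bigr),\qquad R_n=\sum_{m<N}n_mE_m,\quad n\in\mathbb Z^N,\tag{4.1}$$
with both sides defined except on a discrete set of $\lambda$. Discard these sets for all $N$ and $n$, and fix a remaining large $\lambda$.

For fixed $n$, the operator $C=(1+G_0Q)^{-1}R_nQ$ is of trace class, since $R_n$ has a smooth kernel. Both $\det(1+\zeta C)$ and $\det(1+\zeta C)(1+\zeta C)^{-1}$ are entire in $\zeta$. They are bounded by $\prod_j(1+|\zeta|s_j)$, where $s_j$ are the singular values of $C$ [8, Chapters IV and V]. This product is $O(e^{\varepsilon|\zeta|})$ for every $\varepsilon>0$.

Hence $F(\zeta R_n)-\tilde F(\zeta R_n)$ is a quotient of entire functions of exponential type zero. By (4.1), its numerator vanishes on $\frac i2\mathbb Z$. Jensen's formula shows that it vanishes identically.

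Now consider $(F-\tilde F)(\sum w_mE_m)$ near $w=0$ in $\mathbb C^N$. Each homogeneous term of its Taylor series vanishes on $\mathbb Z^N$, and is therefore zero. The domain of this function is the complement of the zero set of an entire function, so it is connected. The identity therefore holds on the whole domain. ∎

We call the values of $\lambda$ allowed in Lemma 4.1 *regular*. The next lemma shows that $R$ can be prescribed independently on separate ranges of horizontal distance. For a compact interval $\Lambda\subset(0,\infty)$, we call $\{|\xi'|\in\Lambda,\ d_1\le\xi_3\le d_2\}$ a *solid ring* and $\{|\xi'|\in\Lambda,\ \xi_3=0\}$ a *flat ring*.

**Lemma 4.2.** *Let $\lambda,r_0>0$, and let $N_1,\dots,N_k$ be rings over pairwise disjoint intervals in $(r_0,\infty)$. Let $a_j$ be invariant under rotation about the $\xi_3$-axis. Suppose that $(\lambda-\Delta)a_j=0$ near $N_j$ if $N_j$ is solid, and that $a_j$ is continuous on $N_j$ if $N_j$ is flat. Then there is a sequence in $\mathcal R$ along which*

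*(a) $R(0,\cdot)\to a_j$, in $C^1(N_j)$ for solid rings and in $C(N_j)$ for flat rings;*

*(b) $R\to0$ with all derivatives, uniformly on $\{|\xi'-\eta'|\le r\}$, for every $r<r_0$.*

*Proof.* Enlarge the solid rings slightly. By interior estimates, uniform convergence then suffices in (a). For $R=\sum w_mE_m$, assertion (b) follows if $\sum|w_m|e^{\kappa_mr_0}\to0$.

We apply the Hahn–Banach theorem in the product of this weighted $\ell^1$ space and the spaces of invariant continuous functions on the $N_j$. A functional consists of a sequence $c_m=O(e^{\kappa_mr_0})$ and invariant measures $\pi_j$ on $N_j$. Put $\pi_*=\sum\pi_j$. The functional annihilates $\mathcal R$ if
$$c_m+e_m(0)\int e_m(\eta_3)I_0(\kappa_m|\eta'|)\,d\pi_*(\eta)=0\quad\text{for all }m.\tag{4.2}$$
It suffices to deduce that $\int a_j\,d\pi_j=0$ for each $j$.

Let $U=\int G_0(\cdot,\eta)\,d\pi_*(\eta)$. For $|\xi'|>|\eta'|$, the mean of $K_0(\kappa|\xi'-\eta'|)$ over rotations of $\eta'$ is $I_0(\kappa|\eta'|)K_0(\kappa|\xi'|)$. So, by (4.2), for large $|\xi'|$ the function $U$ equals
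$$U_1(\xi)=-\frac1{2\pi}\sum_m\frac{c_m}{e_m(0)}\,e_m(\xi_3)K_0(\kappa_m|\xi'|).$$
This series converges with all derivatives for $|\xi'|>r_0$, and it solves the homogeneous background problem there.

The set $\{\xi\in\Omega:|\xi'|>r_0\}\setminus\bigcup N_j$ is connected, because no ring reaches the bottom face. By analyticity, $U=U_1$ on this set. Consequently, every smooth $\varphi$ that is supported near $N_j$ and satisfies the Robin conditions obeys
$$\int\varphi\,d\pi_j=\int_{N_j}(U-U_1)(\lambda-\Delta)\varphi\,d\xi .$$
For a solid ring, take $\varphi=a_j$ near $N_j$. For a flat ring, the right side is zero for every $\varphi$, so $\pi_j=0$. ∎

**Proposition 4.3.** *Let $W=0$, let $(x,y)$ be admissible, and let two media have the same data at $(x,y)$. Let $\lambda$ be regular. Suppose that $a$ and $b$ solve $(\lambda-\Delta)u=0$ in $\Omega$ and are invariant under rotation about the vertical lines through $x$ and $y$, respectively. Then*
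$$\langle a,Tb\rangle=\langle a,\tilde Tb\rangle.$$

*Proof.* The kernels in $\mathcal R$ are invariant under horizontal translation. Apply Lemma 4.2 with $r_0$ slightly larger than $\operatorname{diam}B$ and with solid rings over $\mathcal D(x,B)$ and $\mathcal D(y,B)$. As targets, take the translates of $a-G_0(x,\cdot)$ and $b-G_0(y,\cdot)$. Then $G_R(x,\cdot)\to a$ and $G_R(y,\cdot)\to b$ in $X$, while $G_R\to G_0$ in operator norm. Now pass to the limit in Lemma 4.1. ∎

## 5. Theory

In sections 5.1–5.3 there is no mask. We use Proposition 4.3 with sources spread over circles about $x$ and $y$. The two radii provide the two spatial variables that the physical measurement lacks.

### 5.1. Circular sources and their reflection points

Fix an admissible pair, and put $\rho_1=|\xi'-x|$ and $\rho_2=|\xi'-y|$. These are analytic coordinates on $B$, because the line through $x$ and $y$ misses $B$. Let $\lambda=\tau^2\to\infty$ through regular values. For $r=(r_1,r_2)$ with $r_i>0$, define
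$$a(\xi)=\tau^{1/2}\int_{\eta\in\Gamma,\ |\eta-x|=r_1}\frac{e^{-\tau|\xi-\eta|}}{|\xi-\eta|}\,d\eta,$$
and define $b$ in the same way from $y$ and $r_2$. The distances to the two circles and their sum are
$$\Phi_i=\sqrt{(\rho_i-r_i)^2+\xi_3^2},\qquad\Phi=\Phi_1+\Phi_2.$$
Note that $\Phi$ increases strictly with depth. Laplace's method gives, uniformly near $Z$,
$$a=e^{-\tau\Phi_1}\bigl(\alpha_1+O(\tau^{-1})\bigr),\qquad\nabla a=-\tau e^{-\tau\Phi_1}\bigl(\alpha_1\nabla\Phi_1+O(\tau^{-1})\bigr),\tag{5.1}$$
with $\alpha_1$ continuous and positive. The same holds for $b$, with $\Phi_2$ and $\alpha_2$.

**Lemma 5.1.** *Let $S\subset\operatorname{int}Z$ be a compact analytic surface, let $P_0$ be a point of least depth on $S$, and put $r^0=(\rho_1(P_0),\rho_2(P_0))$.*

*(a) For $r$ near $r^0$, the function $\Phi|_S$ has a unique minimizer $P(r)$, which is nondegenerate. The map $r\mapsto P(r)$ is an analytic diffeomorphism onto a neighborhood of $P_0$ in $S$. We write $\ell(r)$ for the minimum value.*

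*(b) Let $\tilde S$ be another such surface with the same $P_0$. If $S$ lies strictly above $\tilde S$ at points arbitrarily close to $P_0$, then $\ell<\tilde\ell$ on open sets arbitrarily close to $r^0$.*

*Proof.* Let $z_0$ be the depth of $P_0$. For $r=r^0$, we have $\Phi\ge2z_0$ on $Z\cap\{\xi_3\ge z_0\}$, with equality only at $P_0$.

Near $P_0$, write $S$ as a graph $\xi_3=g(\rho_1,\rho_2)$. At $\rho=r=r^0$, the Hessian of $\Phi|_S$ in $\rho$ is $z_0^{-1}\mathrm{Id}+2\nabla^2g$, which is positive definite. The mixed Hessian in $(\rho,r)$ is $-z_0^{-1}\mathrm{Id}$. Compactness and the implicit function theorem give (a).

For (b), choose $r$ so that a point of $S$ lies strictly above $\tilde P(r)$. Then $\ell(r)<\tilde\ell(r)$, and this is an open condition. ∎

### 5.2. Absorption from one detector

**Theorem 5.2.** *Let $W=0$ and let $(x,y)$ be admissible. Two piecewise analytic absorbers with the same data at $(x,y)$ coincide almost everywhere.*

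*Proof.* Put $f=V-\tilde V$. Proposition 4.3 and (3.4) give $\int fu\tilde u=0$.

We first show that $u/a\to1$ and $\tilde u/b\to1$ uniformly on $Z$. Comparison with the Neumann slab and the method of images give $0\le G_0(\xi,\eta)\le Ce^{-\tau|\xi-\eta|}/|\xi-\eta|$ on $Z\times Z$. By (5.1), the norm of $a^{-1}G_0Va$ on $L^\infty(Z)$ is at most
$$C\sup_{\xi\in Z}\int_Z\frac{e^{-\tau(|\xi-\eta|+\Phi_1(\eta)-\Phi_1(\xi))}}{|\xi-\eta|}\,d\eta.$$
The expression multiplying $-\tau$ is nonnegative. It vanishes only when $\eta$ lies on the segment from $\xi$ to the nearest point of the circle. So the integral decreases to zero, uniformly in $\xi$ by Dini's theorem. A Neumann series gives the claim for $u$, and $\tilde u$ is treated in the same way.

Now consider the connected components $S$ of the boundaries of all the bodies that occur in $V$ or $\tilde V$. The terms of $f$ whose bodies have $S$ as a boundary component define a jump across $S$. This jump is a signed sum of their coefficients, and it is analytic in a neighborhood of $S$ in $\Omega$. Call $S$ *active* if the jump is not identically zero there. After modification on a null set, $f$ is analytic off the union $\Sigma$ of the active surfaces.

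Suppose that $f\ne0$. Then $\Sigma$ is not empty, since $f$ has compact support. Let $P_0$ be a point of least depth on $\Sigma$, and let $S_1,\dots,S_k$ be the active surfaces through it. Distinct connected compact analytic surfaces have distinct germs. By Lemma 5.1(b), the analytic functions $\ell_1,\dots,\ell_k$ are therefore distinct.

Let $s$ be the signed distance to $S_j$, positive below it near $P_0$. The jump across $S_j$ has the form $s^{k_j}(g_j+O(s))$, where $g_j$ is analytic on $S_j$ and not identically zero. Choose $r$ near $r^0$ such that the values $\ell_j(r)$ are distinct and every $g_j(P_j(r))$ is nonzero. Then $\Phi|_\Sigma$ has a unique minimizer $P$, and $P$ lies on exactly one active surface.

The vertical segment from any point of $\operatorname{supp}f$ up to $\Gamma$ meets $\Sigma$. Otherwise $f$ would be analytic near the segment and zero near its top. Hence $\Phi>\Phi(P)$ on $\operatorname{supp}f\setminus\{P\}$. In a small ball about $P$, the function $f$ vanishes above the surface and has one strict sign below it.

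The complement of this ball contributes $O(e^{-\tau(\Phi(P)+c)})$ to $\int fu\tilde u$, for some $c>0$. The ball contributes at least $c'e^{-\tau(\Phi(P)+c/2)}$ in absolute value, with $c'>0$. So the integral is nonzero for large $\tau$, a contradiction. ∎

### 5.3. Diffusion and absorption from two detectors

A contrast in diffusion refracts the incident field, so $u/a$ no longer tends to one. We need its behavior near the interface.

Consider media that equal the background outside an analytic body $A$. Choose $\delta>0$ with $8\delta^2\sup\sigma\le1$ for all media under consideration. Define the $\delta$-Lipschitz functions
$$\psi_i(\xi)=\min_{\eta\in\overline A}\bigl(\Phi_i(\eta)+\delta|\xi-\eta|\bigr).$$
On $\overline A$ we have $\psi_i\le\Phi_i$.

**Lemma 5.3.** *Let $w=-G_0Qu\in H^1(\Omega)$, so that $u=a+w$ on $Z$. For large $\tau$ and $\xi\in Z$,*
$$\tau^3\int_{|\eta-\xi|<1/\tau}\bigl(w^2+\tau^{-2}|\nabla w|^2\bigr)\,d\eta\le Ce^{-2\tau\psi_1(\xi)}.\tag{5.2}$$
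*The analogous bound holds for the incident field $b$. Moreover,*
$$|\langle a,Tb\rangle|\le C\tau^2\exp\Bigl(-\tau\min_{\overline A}(\psi_1+\psi_2)\Bigr).\tag{5.3}$$

*Proof.* For $v\in H^1(\Omega)$,
$$\int_\Omega\bigl(\sigma\nabla w\cdot\nabla v+(V+\tau^2)wv\bigr)+h\int_{\partial\Omega}wv=-\langle v,Qa\rangle.$$
The weight $\varphi=\psi_1-\delta|\cdot-\xi|$ is bounded, and $\sigma|\nabla\varphi|^2\le\frac12$. Take $v=e^{2\tau\varphi}w$, and use the identity
$$\nabla w\cdot\nabla v=|\nabla(e^{\tau\varphi}w)|^2-\tau^2|\nabla\varphi|^2e^{2\tau\varphi}w^2.$$
With (5.1), this gives
$$\int_\Omega e^{2\tau\varphi}\bigl(|\nabla w|^2+\tau^2w^2\bigr)\le C\int_Ae^{2\tau\varphi}\bigl(|\nabla a|^2+a^2\bigr)\le C\tau^2\int e^{-2\tau\delta|\eta-\xi|}\,d\eta\le C\tau^{-1}.$$
This implies (5.2). For (5.3), write $\langle a,Tb\rangle=\langle u,Qb\rangle$ and cover $A$ by balls of radius $1/\tau$. ∎

Now let two different analytic anomalies have the same body $A$, with boundary $S$. One of them may be the background. For $\xi\in\overline A$ near $S$, let $\hat\xi$ be the nearest point of $S$ and put $s=|\xi-\hat\xi|$.

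Let $k\ge0$ be the largest integer such that $\sigma-\tilde\sigma=O(s^k)$ and $V-\tilde V=O(s^{k-2})$. It is finite, because $A$ is connected. Write
$$\sigma-\tilde\sigma=s^k\bigl(g_\sigma(\hat\xi)+O(s)\bigr),\qquad V-\tilde V=s^{k-2}\bigl(g_V(\hat\xi)+O(s)\bigr),$$
with $g_V=0$ if $k<2$. The pair $(g_\sigma,g_V)$ is analytic on $S$ and does not vanish identically on any open subset.

Let $P_0$ be a point of least depth on $S$, and let $n$ be the inward unit normal. At $P=P(r)$, let $\theta$ be the tangential part of $\nabla\Phi_1$. Since $P$ is critical, the tangential part of $\nabla\Phi_2$ is $-\theta$. Using the interior values of the coefficients, put
$$\gamma=\sqrt{\sigma(P)^{-1}-|\theta|^2},\qquad\tilde\gamma=\sqrt{\tilde\sigma(P)^{-1}-|\theta|^2},$$
$$\mathcal L(P)=\frac{k!\,(\gamma\tilde\gamma-|\theta|^2)}{(\gamma+\tilde\gamma)^{k+1}}\,g_\sigma(P)+\frac{(k-2)!}{(\gamma+\tilde\gamma)^{k-1}}\,g_V(P).\tag{5.4}$$
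The second term is omitted if $k<2$. Since $\theta=0$ at $P_0$, the function $\mathcal L$ is defined and analytic near $P_0$ on $S$.

**Lemma 5.4.** *For $r$ near $r^0$, we have $\langle a,Tb\rangle=O(\tau^2e^{-\tau\ell(r)})$ and*
$$\tau^ke^{\tau\ell(r)}\langle a,(T-\tilde T)b\rangle\longrightarrow c(r)\,\mathcal L(P(r)),\qquad c(r)>0.$$

*Proof.* We first compare $\psi_i$ with $\Phi_i$. For $r=r^0$, we have $\nabla\Phi_i(P_0)=n$. So, for $\xi,\eta\in\overline A$ in a small ball about $P_0$ and $r$ near $r^0$,
$$\Phi_i(\eta)\ge\Phi_i(\hat\eta)+\tfrac12s(\eta),\qquad|\Phi_i(\hat\eta)-\Phi_i(\hat\xi)|\le\tfrac\delta2|\eta-\xi|.$$
For $\xi$ in a sufficiently small neighborhood $\mathcal N$ of $P_0$, points $\eta$ outside this ball cannot attain the minimum that defines $\psi_i(\xi)$. Since $s(\xi)\le s(\eta)+|\xi-\eta|$, it follows that
$$\psi_i(\xi)\ge\Phi_i(\hat\xi)+\tfrac\delta2s(\xi)\quad\text{on }\overline A\cap\mathcal N.$$
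In particular, $\psi_i=\Phi_i$ on $S\cap\mathcal N$.

For $r=r^0$, the sum $\psi_1+\psi_2$ exceeds $\ell(r^0)$ except at $P_0$. Together with Lemma 5.1(a), this gives, for $r$ near $r^0$,
$$\psi_1+\psi_2\ge\ell+c|\hat\xi-P|^2+\delta s\ \text{ on }\overline A\cap\mathcal N,\qquad\psi_1+\psi_2\ge\ell+c\ \text{ on }\overline A\setminus\mathcal N.\tag{5.5}$$
The first assertion now follows from (5.3).

Next we identify the field at scale $1/\tau$. Let $P_\tau\in S$ tend to $P$, and put
$$w_\tau(Y)=\alpha_1(P)^{-1}e^{\tau\Phi_1(P_\tau)}\,w(P_\tau+Y/\tau).$$
By (5.2), the $H^1$ norm of $w_\tau$ on the unit ball about $Y$ is at most $Ce^{\delta|Y|}$ for large $\tau$. Any weak limit $w_\infty$ obeys the same bound and solves
$$-\nabla\cdot(\sigma_\infty\nabla w_\infty)+w_\infty=\nabla\cdot\bigl((\sigma_\infty-1)\nabla e^{-\nabla\Phi_1(P)\cdot Y}\bigr)\quad\text{in }\mathbb R^3.$$
Here $\sigma_\infty=\sigma(P)$ for $n\cdot Y>0$, and $\sigma_\infty=1$ otherwise.

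This problem has at most one solution with that growth, as we see by testing the homogeneous equation with $e^{-4\delta|Y|}$ times its solution. The reflected and transmitted exponentials give a solution with that growth, since $|\theta|\le\delta$. Hence the limiting total field for $n\cdot Y>0$ is
$$t\,e^{-\theta\cdot Y-\gamma\,n\cdot Y},\qquad t=\frac{2\sqrt{1-|\theta|^2}}{\sqrt{1-|\theta|^2}+\sigma(P)\gamma}>0.$$

The convergence is strong in $H^1_{\rm loc}$. Indeed, it is strong in $L^2_{\rm loc}$, the rescaled coefficients converge boundedly almost everywhere, and Caccioppoli's inequality applies to $w_\tau-w_\infty$. Since $P_\tau$ was arbitrary, the convergence is uniform over base points with $|P_\tau-P|\le C\tau^{-1/2}$. The same statements hold for $\tilde u$, with $-\theta$, $\tilde\gamma$, and a coefficient $\tilde t>0$.

Insert these limits in (3.4). On the set $\{|\hat\xi-P|\le C\tau^{-1/2},\ s\le C/\tau\}$, we may replace the integrand by
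$$\alpha_1\alpha_2\,t\tilde t\;e^{-\tau\Phi(\hat\xi)-\tau(\gamma+\tilde\gamma)s}\Bigl(\tau^2(\gamma\tilde\gamma-|\theta|^2)g_\sigma s^k+g_Vs^{k-2}\Bigr),$$
with coefficients evaluated at $P$. The resulting error in the integral is $o(\tau^{-k}e^{-\tau\ell})$. By (5.2) and (5.5), the rest of $A$ contributes at most $\varepsilon(C)\tau^{-k}e^{-\tau\ell}$ for large $\tau$, where $\varepsilon(C)\to0$ as $C\to\infty$.

Integration in $s$ gives $\tau^{1-k}\mathcal L(P)$. Laplace's method on $S$ gives a positive multiple of $\tau^{-1}e^{-\tau\ell}$. ∎

The two terms in (5.4) can cancel. The second detector rules this out, because it observes the same point at a different angle. We write $\Pi_x(P)$ for the plane of directions spanned by the vertical and $P-x$.

**Lemma 5.5.** *Let $(x,y,y')$ be admissible, and let two analytic anomalies have the same body, with boundary $S$. Let $P_0$ be a point of least depth on $S$. Assume that*

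*(a) $P_0$ is a limit of points of $S$ at which $n$ lies in $\Pi_x$ and is not vertical;*

*(b) for each of the two detectors, there are open sets of $r$, arbitrarily close to $r^0$, on which $\langle a,(T-\tilde T)b\rangle=O(\tau^{-j}e^{-\tau\ell(r)})$ for every $j$.*

*Then the two media coincide.*

*Proof.* Suppose that they differ. By Lemma 5.4 and analyticity, $\mathcal L$ vanishes near $P_0$ for both detectors. If $k<2$, this forces $g_\sigma=0$ near $P_0$, which is impossible. If $k\ge2$, then $\gamma=\tilde\gamma$, and $\mathcal L=0$ reads
$$\frac{k(k-1)}4\cdot\frac{1-2\sigma|\theta|^2}{1-\sigma|\theta|^2}\;g_\sigma+g_V=0.$$
So $g_\sigma$ is not identically zero. The middle factor is strictly decreasing in $|\theta|^2$. Hence $|\theta|$ is the same for both detectors at every point of $S$ near $P_0$.

Let $v_1\in\Pi_x$ and $v_2\in\Pi_y$ be the unit vectors $\nabla\Phi_1$ and $\nabla\Phi_2$ at $P=P(r)$. Define $v_1'\in\Pi_x$ and $v_2'\in\Pi_{y'}$ at the same point $P$ from the other detector. Then
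$$v_2=2(v_1\cdot n)n-v_1,\qquad v_2'=2(v_1'\cdot n)n-v_1',\qquad v_1\cdot n=v_1'\cdot n.$$
By admissibility, any two of the three planes meet only in the vertical line.

Take a point $P_*$ as in (a), close to $P_0$. At $P_*$, both $v_2$ and $v_2'$ lie in $\Pi_x$, so they are vertical. Hence $v_1=v_1'\neq\pm n$ there. The function $v\mapsto v\cdot n$ on the unit circle of $\Pi_x$ therefore has nonzero derivative at $v_1$. It follows that $v_1=v_1'$ at all points near $P_*$. At these points $v_2=v_2'$ is vertical, and so $n\in\Pi_x$.

Thus the generator of rotations about the vertical line through $x$ is tangent to an open part of $S$. By analyticity it is tangent to all of $S$, so $S$ is invariant under these rotations. This is impossible, because $S\subset Z$ and $x$ lies outside the disc $B$. ∎

We can now prove the main result for the unmasked slab.

**Theorem 5.6.** *Let $W=0$ and let $(x,y,y')$ be admissible. Two analytic anomalies with the same data at $(x,y)$ and at $(x,y')$ coincide almost everywhere.*

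*Proof.* By Proposition 4.3, $\langle a,Tb\rangle=\langle a,\tilde Tb\rangle$ for both detectors and all $r$. If a medium equals the background, take its body to be empty. We may assume that at least one body is nonempty.

For $\varepsilon>0$, let $P_\varepsilon$ minimize $\xi_3-\varepsilon\rho_1$ over $S\cup\tilde S$. Along a sequence $\varepsilon\to0$, these points converge to a point $P_0$ of least depth on $S\cup\tilde S$. After exchanging the media if necessary, they all lie on $S$. Hypothesis (a) of Lemma 5.5 then holds.

If $S=\tilde S$, the bodies coincide, and Lemma 5.5 gives the result.

Suppose that $S\neq\tilde S$. We show that, for both detectors, $e^{\tau\ell}\langle a,\tilde Tb\rangle$ decays exponentially on open sets of $r$ arbitrarily close to $r^0$. There are three cases.

1. $P_0\notin\tilde S$. For $r=r^0$, the functions $\tilde\psi_i$ built from $\tilde A$ satisfy $\tilde\psi_1+\tilde\psi_2>\ell(r^0)$ on the closure of $\tilde A$. The claim follows from continuity and (5.3). It is trivial if $\tilde A$ is empty.
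2. $P_0\in\tilde S$, and $S$ lies strictly above $\tilde S$ at points arbitrarily close to $P_0$. The claim follows from Lemma 5.1(b) and the first assertion of Lemma 5.4, applied to the second medium.
3. $P_0\in\tilde S$, and $\tilde S$ lies on or above $S$ near $P_0$. By minimality, $P_\varepsilon\in\tilde S$ for small $\varepsilon$. The germs of $S$ and $\tilde S$ differ, so exchanging the media reduces this case to the second.

Hence $e^{\tau\ell}\langle a,Tb\rangle$ also decays exponentially on those sets. Apply Lemma 5.5 to the first medium and the background. It shows that the first medium equals the background, which contradicts the choice of its body. ∎

**Corollary 5.7.** *Let $W=0$ and let $(x,y,y')$ be admissible. Fix a polynomial degree and an analytic body $A$ with connected boundary. Let $D$ and $\mu$ have the form (2.2) in $A$ and equal the background elsewhere. Let $\mathcal P\subset\mathbb R^N$ be the open set of parameters for which both are positive on $\overline A$.*

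*For almost every choice of $2N+1$ frequencies, the vector $d(p)$ of readings at the two detectors determines both images, for all $p\in\mathcal P$. For each such choice and each compact subset of $\mathcal P$, there are $C,\vartheta>0$ such that, on this subset,*
$$\|D_p-D_{\tilde p}\|_{L^2}+\|\mu_p-\mu_{\tilde p}\|_{L^2}\le C\,|d(p)-d(\tilde p)|^{\vartheta}.$$

*Proof.* We use Sontag's theorem [19, Theorem 2]; see also [2]. It states that, for a real-analytic function $m$ on $\mathcal P\times\mathbb R$ and almost every choice of $2N+1$ points $\omega_j$, the equalities $m(p,\omega_j)=m(\tilde p,\omega_j)$ imply $m(p,\cdot)\equiv m(\tilde p,\cdot)$. By (3.3), it applies to the real and imaginary parts of both readings. Theorem 5.6 then gives the first assertion.

The squared distance between the images and the squared distance between the data are analytic in $(p,\tilde p)$. The former vanishes wherever the latter does. As in [4], the Łojasiewicz inequality gives the estimate. ∎

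### 5.4. General media and a mask

We now remove analyticity by letting a mask relay the virtual sources. We say that $W$ is *resolving at $x$* if there is no nonzero polynomial $Y$ on $\mathbb R^2$ such that
$$\int_MW(\eta)Y(\eta)f(|\eta-x|)\,d\eta=0\quad\text{for all continuous }f.$$
Let $T_M$ be the operator $T$ for the mask in the background medium, and let $T_Z$ be the operator $T$ for the medium without the mask.

**Lemma 5.8.** *(a) The functions $W$ that are resolving at both $x$ and $y$ form a dense $G_\delta$ subset of $C(M)$.*

*(b) Let $W$ be resolving at $x$. For all large $\lambda$ outside a countable set, any finite number of monomial moments of $T_Mf(|\cdot-x|)$ can be prescribed by a choice of continuous $f$.*

*Proof.* Let $Y_1,\dots,Y_d$ be a basis of the polynomials of degree at most $n$. The resolving condition for this degree says that
$$\det\Bigl(\int_MY_i\,W\,f_j(|\cdot-x|)\Bigr)_{i,j}\ne0\tag{5.6}$$
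for some $f_1,\dots,f_d$. This is an open condition on $W$.

It holds for a sum $W_1$ of narrow bumps at $d$ points that are unisolvent for these polynomials and have distinct distances from $x$. For any $W$, the corresponding determinant for $W+tW_1$ is a nonzero polynomial in $t$. So the condition is also dense, and Baire's theorem gives (a).

On $L^2(\Gamma)$, the operator $G_0$ is a Fourier multiplier of norm $O(\lambda^{-1/2})$. Hence $T_M\to W$ in operator norm as $\lambda\to\infty$. The determinant (5.6), with $T_M$ in place of $W$, is analytic in $\lambda$ and not identically zero. Discarding its zeros for every $n$ gives (b). ∎

**Theorem 5.9.** *Assume the placement (2.3), and let the known mask be resolving at $x$ and $y$. Let two bounded measurable media have the same data at $(x,y)$. Let $U$ be a smooth convex domain with $Z\subset U$ and $\overline U\subset\Omega$ compact.*

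*Then, for all large $\lambda$, the two operators $-\nabla\cdot\sigma\nabla+V+\lambda$ have the same Dirichlet-to-Neumann map on $\partial U$. If moreover $\sigma,\tilde\sigma\in C^2(\Omega)$, then $\sigma=\tilde\sigma$ and $V=\tilde V$ almost everywhere.*

*Proof.* Fix a regular $\lambda$ for which Lemma 5.8(b) holds at both optodes. Let $f_1,f_2$ be continuous, and let $a(|\xi'|,\xi_3)$ solve $(\lambda-\Delta)a=0$ in $\Omega$. Define $C_a:L^2(M)\to H^1(\operatorname{int}Z)$ by
$$(C_ag)(\xi)=\int_Ma(|\xi'-\eta|,\xi_3)\,g(\eta)\,d\eta.$$

Apply Lemma 4.2 with flat rings over $\mathcal D(x,M)$ and $\mathcal D(y,M)$, and with solid rings over $\mathcal D(M,B)$, $\mathcal D(x,B)$, and $\mathcal D(y,B)$. Subtracting $G_0$ from each desired limit, we obtain a sequence along which
$$G_R(x,\cdot)\to\bigl(0,f_1(|\cdot-x|)\bigr),\quad G_R(y,\cdot)\to\bigl(0,f_2(|\cdot-y|)\bigr),\quad G_R\to\begin{pmatrix}G_0^{ZZ}&\varepsilon C_a\\ \varepsilon C_a^{\,t}&G_0^{MM}\end{pmatrix}.$$
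The limits are in norm, and the diagonal blocks are those of $G_0$. For small $\varepsilon$, the limit of $1+G_RQ$ is invertible for both media.

Put $g_1=T_Mf_1(|\cdot-x|)$ and $g_2=T_Mf_2(|\cdot-y|)$. A Neumann series shows that the limit of $F(R)$ is
$$\langle f_1(|\cdot-x|),g_2\rangle+\varepsilon^2\langle C_ag_1,T_ZC_ag_2\rangle+O(\varepsilon^4).$$
By Lemma 4.1, we conclude that
$$\langle C_ag_1,(T_Z-\tilde T_Z)C_ag_2\rangle=0.\tag{5.7}$$

For $\kappa\geq0$, let $\phi(\xi_3;\kappa^2)$ solve $-\phi''+(\lambda+\kappa^2)\phi=0$, with $-\phi'(0)+h\phi(0)=1$ and $\phi'(L)+h\phi(L)=0$. For $p,p'\in\mathbb R^2$, put
$$b_p=e^{ip\cdot\xi'}\phi(\xi_3;|p|^2),\qquad\Theta(p,p')=\langle b_p,(T_Z-\tilde T_Z)b_{p'}\rangle.$$
The function $\Theta$ is real analytic on $\mathbb R^4$. We claim that it vanishes.

Let $a_\kappa=J_0(\kappa|\xi'|)\phi(\xi_3;\kappa^2)$ and $\hat g(p)=\int e^{-ip\cdot\eta}g(\eta)\,d\eta$. Then $C_{a_\kappa}g$ is the mean of $\hat g(p)b_p$ over the circle $|p|=\kappa$. Write $[\,\cdot\,]_{\kappa,\kappa'}$ for the mean over $\{|p|=\kappa,\ |p'|=\kappa'\}$. Polarizing (5.7) in $a$ gives
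$$[\hat g_1(p)\hat g_2(p')\Theta]_{\kappa,\kappa'}+[\hat g_1(p)\hat g_2(p')\Theta]_{\kappa',\kappa}=0.\tag{5.8}$$

Suppose that $\Theta\neq0$, and let $\Theta_0$ be its lowest nonzero homogeneous Taylor term at the origin. Let $Y_1,Y_2$ be any homogeneous polynomials. By Lemma 5.8(b), we can arrange that $\hat g_i$ equals $Y_i$ plus terms of higher degree. Scaling $(\kappa,\kappa')$ to zero in (5.8) yields
$$[Y_1(p)Y_2(p')\Theta_0]_{\kappa,\kappa'}+[Y_1(p)Y_2(p')\Theta_0]_{\kappa',\kappa}=0.$$
The same identity holds with $|p|^2Y_1$ in place of $Y_1$. Together, the two identities give
$$(\kappa^2-\kappa'^2)\,[Y_1(p)Y_2(p')\Theta_0]_{\kappa,\kappa'}=0.$$
So, on each torus with $\kappa\ne\kappa'$, the polynomial $\Theta_0$ is orthogonal to all polynomials. Hence $\Theta_0=0$, a contradiction. This proves the claim.

For every $z\in\Gamma$, we have $G_0(z,\cdot)=(2\pi)^{-2}\int e^{-ip\cdot z}b_p\,dp$. The integral converges in $H^1(\operatorname{int}Z)$, because $d_1>0$. By (3.3), the Green's functions of the two *unmasked* media therefore agree on $\Gamma\times\Gamma$.

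Their difference has zero Cauchy data on $\Gamma$. By unique continuation in one variable and then in the other, it vanishes on $(\Omega\setminus Z)^2$. The two single layer operators on $\partial U$ thus coincide. Each is the inverse of the sum of the interior and exterior Dirichlet-to-Neumann maps, and the exterior map is common to both media. So the interior maps coincide. By continuity, this holds for all large $\lambda$.

Finally, let $\sigma\in C^2$. The substitution $u\mapsto\sqrt\sigma\,u$ gives a Schrödinger equation with the same Dirichlet-to-Neumann map and with the bounded potential
$$\frac{\Delta\sqrt\sigma}{\sqrt\sigma}+\frac{V+\lambda}{\sigma}.$$
In three dimensions, the Dirichlet-to-Neumann map determines a bounded potential [20, 18]. Two values of $\lambda$ then give $\sigma$, and hence $V$. ∎

## 6. Conclusions and future work

In an infinite slab, the frequency response of one admissible source–detector pair determines the response to all circular sources and detectors centered at that pair. As a consequence, three optodes identify every analytic anomaly, including the smoothed level set images (2.2) in a fixed analytic region with connected boundary. Raising the degree requires more frequencies, but no more optodes. With a known generic mask, two optodes carry the same information as complete boundary data.

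These results concern exact data. The proofs use analytic continuation and Runge approximation, both of which are severely unstable. They do not provide a practical algorithm or useful bounds on the constants in Corollary 5.7. They also use the infinite lateral extent of the slab, so they do not cover the finite box used in [5].

Three questions remain open. The first is whether finitely many optodes determine general smooth coefficients without a mask. The second is whether the optodes can be placed directly above the region of interest. The third is how best to trade optodes against frequencies at a given noise level.
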